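# Sharp convergence rates of the double-projection neural network for $l_1$-norm programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Gao, Li and Liu solve $l_1$-norm problems with equality and box constraints by a neural network with two nested projections. We determine how fast this network settles and how its speed depends on the two activations. The projections are replaced by resolvents of maximal monotone operators, and an equilibrium is assumed to exist. For constraint matrices $D$ with $\|D\|\le1$, the worst-case residual, relative to the initial distance from equilibrium, has exact order $t^{-1/2}$ if both operators are subdifferentials, $t^{-1/3}$ if only the outer one is required to be, and $t^{-1/4}$ if the outer one is unrestricted. The first two bounds hold for every $D$, with absolute constants. For $\|D\|^2\ge5/3$, the Euler scheme converges on all convex problems exactly when its step is below $2/(1+\|D\|^2)$. If either operator is merely monotone, no step works for all problems with $\|D\|\le1$.

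*Keywords:* Neural network; $l_1$-norm programming; Monotone operator; Convergence rate; Stability

## 1. Introduction

The subject of this paper is the network proposed in [1] for

$$\min\ \|x\|_1\quad\text{s.t.}\quad Dx=d,\quad x\in\Omega_1=[l,h],\tag{1}$$

where $D\in R^{m\times n}$. With $\Omega_2=[-1,1]^n$ and the scaling constant set to one, it reads

$$x=u-P_{\Omega_2}(u),\qquad y=P_{\Omega_1}(2x-u+D^T\mu),\qquad \dot u=y-x,\qquad \dot\mu=d-Dy.\tag{2}$$

It is shown in [1] that (2) is Lyapunov stable and convergent. The motivation given there is that the running time of numerical algorithms depends on the size and structure of the problem. One would therefore like to know the settling time of (2) itself.

The distinctive feature of (2) is its asymmetry. One projection is nested in the other, and the multiplier $\mu$ enters only the outer one. Both activations are resolvents, of $A=\partial\|\cdot\|_1$ and of the normal cone $B=N_{\Omega_1}$. The same circuit can thus be run with any maximal monotone $A$ and $B$, for instance the operator of a zero-sum game. The problem being solved is symmetric in $A$ and $B$, but the circuit is not. Does the order of the two activations affect its speed?

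We show that it does, and that it changes the exponent. For $\|D\|\le1$, the exact worst-case orders of the residual are as follows.

| | outer $B$ a subdifferential | outer $B$ monotone |
|---|---|---|
| inner $A$ a subdifferential | $t^{-1/2}$ | $t^{-1/4}$ |
| inner $A$ monotone | $t^{-1/3}$ | $t^{-1/4}$ |

Problem (1) lies in the upper left entry and attains that order.

Several rates are known for related models. For $D=0$, the network is the continuous version of Douglas–Rachford splitting [2]. Flows and iterations of averaged operators have residuals of order $t^{-1/2}$ [3,4], and for Douglas–Rachford splitting this exponent is already sharp on convex problems [4]. Primal-dual splittings with the same storage as (2) can be built on averaged operators by restricting their parameters in terms of $\|D\|$ [5]. This theory does not cover (2), as Section 2.2 explains. Exponential rates for another sparse primal-dual flow are obtained in [6] under margin and injectivity conditions. Time-dependent anchoring accelerates general monotone flows [7], but it produces a different network.

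Differences between convex and monotone problems are also known. They occur in the rate of the proximal point method [8] and in the admissible parameters of Douglas–Rachford splitting [9]. To our knowledge, neither the three exponents above, nor their dependence on the order of the resolvents, nor the step threshold of Section 2.4 has been found before. Our Lyapunov functions contain function values, an idea taken from the Douglas–Rachford envelope [10] and from [11]. Our slow examples use planar rotations, as do those in [8,12].

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma=\|D\|$, and $J_A=(I+A)^{-1}$. A *subdifferential* means that of a proper closed convex function. We use the standard facts that $J_A$ is firmly nonexpansive and $2J_A-I$ is nonexpansive [13].

Section 2 gives the model and proves the upper bounds. Section 3 shows by examples that they are sharp, and Section 4 concludes.

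## 2. Model and convergence

### 2.1. The model

Let $A$ and $B$ be maximal monotone on $R^n$. We seek $x$ and $\mu$ with

$$D^T\mu\in Ax+Bx,\qquad Dx=d.\tag{3}$$

Writing $z=(u,\mu)$, the network is defined by the following equations.

- *State equation*

$$\dot z=-F(z),\qquad F(z)=(x-y,\ Dy-d),\qquad y=J_B(2x-u+D^T\mu).\tag{4}$$

- *Output equation*

$$x=J_A(u).\tag{5}$$

The map $F$ is Lipschitz, so trajectories exist and are unique for all time. Its zeros are the points $(x+s,\mu)$ with $s\in Ax$, $D^T\mu-s\in Bx$ and $Dx=d$. Hence equilibria correspond to solutions of (3).

We assume that the equilibrium set $\mathcal K^*$ is nonempty. For (1), this holds whenever the problem is feasible, by linear programming duality. Put

$$s=u-x,\qquad v=2x-u+D^T\mu,\qquad w=v-y,\qquad e=y-x,\qquad r=Dy-d.$$

Then $s\in Ax$, $w\in By$, $F=(-e,r)$, and

$$D^T\mu=s+w+e.\tag{6}$$

**Lemma 1.** *If $\Delta$ denotes the difference of a quantity at two states, then*

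$$\Delta z^T\Delta F=\|\Delta e\|^2+\Delta x^T\Delta s+\Delta y^T\Delta w\ge0.\tag{7}$$

*Consequently, $\phi(t)=\|F(z(t))\|$ and $\|z(t)-z^*\|$, for $z^*\in\mathcal K^*$, are nonincreasing along every trajectory.*

**Proof.** By (6), the left side of (7) equals

$$-(\Delta x+\Delta s)^T\Delta e+(\Delta s+\Delta w+\Delta e)^T\Delta y.$$

Substituting $\Delta y=\Delta x+\Delta e$ gives the identity, and monotonicity of $A$ and $B$ gives the sign. Thus the distance between two trajectories is nonincreasing. Compare $z(t)$ with $z^*$, and then with $z(t+\delta)$ as $\delta\to0$. □

Given $z^*\in\mathcal K^*$, we may replace $z$ by $z-z^*$, $A$ by $A(x^*+\cdot)-s^*$, and $B$ by $B(x^*+\cdot)-w^*$. This *normalization* preserves $F$ and the property of being a subdifferential. It gives $z^*=0$, $d=0$, $0\in A0$ and $0\in B0$. In these coordinates,

$$\|x\|\le\|u\|,\qquad z^TF(z)=\|e\|^2+\kappa,\qquad \kappa:=x^Ts+y^Tw\ge0.\tag{8}$$

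If $A=\partial f$ and $B=\partial g$, we take $f\ge f(0)=0$ and $g\ge g(0)=0$. The Moreau envelopes of the conjugates,

$$H(u)=f^*(s)+\tfrac12\|x\|^2,\qquad G(v)=g^*(w)+\tfrac12\|y\|^2,$$

are convex and continuously differentiable, with $\nabla H(u)=x$ and $\nabla G(v)=y$ [13]. The function $G$ requires only that $B$ be a subdifferential. Since $0\le f^*(s)=x^Ts-f(x)\le x^Ts$, and likewise for $g$,

$$0\le\Gamma:=f^*(s)+g^*(w)\le\kappa.\tag{9}$$

### 2.2. Model comparisons

The rates for averaged operators in [3,4] rest on cocoercivity, which means $\Delta z^T\Delta F\ge\beta\|\Delta F\|^2$ for some $\beta>0$. Identity (7) controls the component $\Delta e$, but not $\Delta r$. Indeed, for $A=B=0$, $d=0$ and $z=(u,0)$, we have $F(z)=(0,Du)$ and $z^TF(z)=0$.

A change of inner product cannot give a constant $\beta$ valid for all problems with $\sigma\le1$. Such a constant would make a fixed small Euler step stable, contrary to Theorem 3(v). Monotonicity alone gives no decay either, as a pure rotation shows. The residual $r$ must therefore be controlled indirectly, and each entry of the table corresponds to a way of doing so.

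### 2.3. Convergence rates

**Theorem 1.** *Let $\mathcal K^*\neq\emptyset$ and $R=\operatorname{dist}(z(0),\mathcal K^*)$. Every equilibrium of (4) is Lyapunov stable, and $z(t)$ converges to an equilibrium. For $t\ge1$, the following bounds hold.*

(i) *If $A$ and $B$ are subdifferentials, then $\phi(t)\le2R\,t^{-1/2}$.*

(ii) *If $B$ is a subdifferential, then $\phi(t)\le9R\,t^{-1/3}$.*

(iii) *In all cases,*

$$\phi(t)^2\le R^2\left(\frac{(1+\sigma)^2}{t}+\frac{\sqrt2\,\sigma}{\sqrt t}\right).$$

In particular, (iii) gives $\phi(t)\le3Rt^{-1/4}$ when $\sigma\le1$. It gives $\phi(t)\le3R(\sigma^2/t)^{1/4}$ when $\sigma>0$ and $t\ge\max\{\sigma^2,4/\sigma^2\}$.

**Proof.** Normalize at an equilibrium nearest to $z(0)$, and let $c=2x-u$. All quantities below are locally Lipschitz in time, and derivatives are taken almost everywhere. By (8), the equation $\dot u=e$ and nonexpansiveness,

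$$\|z(t)\|\le R,\qquad \int_0^\infty(\|e\|^2+\kappa)\,dt\le\frac{R^2}2,\qquad \|\dot x\|\le\|e\|,\qquad \|\dot c\|\le\|e\|.\tag{10}$$

Also $\dot v=\dot c-D^Tr$. Fix $T\ge1$.

(i) Define

$$W=G(v)+H(u)-\|x\|^2=\Gamma+e^Tx+\tfrac12\|e\|^2.$$

Since $\dot c=2\dot x-e$,

$$\dot W=y^T(\dot c-D^Tr)+x^Te-2x^T\dot x=e^T\dot c-\|r\|^2\le\|e\|^2-\|r\|^2.$$

By (8), the function $E=W+\|z\|^2$ therefore satisfies $\dot E\le-\phi^2$. By (9),

$$0\le\|z\|^2-\tfrac12\|x\|^2\le E\le\kappa+\|e\|^2+\tfrac32R^2.$$

The initial value $E(0)$ can be large when $D$ is, so we integrate with the weight $t$. Using Lemma 1 and (10),

$$\frac{T^2}2\phi(T)^2\le\int_0^Tt\,\phi^2\,dt\le\int_0^TE\,dt-TE(T)\le\frac{R^2}2(1+3T).$$

This proves (i).

(ii) The function $H$ is no longer available. We instead use the convexity of $G$ on intervals where $u$ moves little. Let $[a,b]$ be a time interval of length $L\ge1$, and put

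$$I=\int_a^b\|e\|^2dt,\qquad J=\int_a^b(t-a)^2\|r\|^2dt.$$

For fixed $t\in[a,b]$, the function

$$t'\mapsto G(v(t'))-G(v(t))-y(t)^T[v(t')-v(t)]$$

vanishes at $t$ and is nonnegative at $b$. Its derivative is

$$[y(t')-y(t)]^T\dot c(t')-\|r(t')\|^2+r(t)^Tr(t').$$

Integrating, and using $\dot\mu=-r$, we get

$$\int_t^b\|r\|^2dt'\le r(t)^T[\mu(t)-\mu(b)]+\int_t^b\|y(t')-y(t)\|\,\|e(t')\|\,dt'.\tag{11}$$

From $y=x+e$ and (10),

$$\|y(t')-y(t)\|\le\|e(t')\|+\|e(t)\|+\int_t^{t'}\|e\|.$$

Let $S=\int_t^b\|e\|$, so that $S^2\le LI$. The last integral in (11) is at most $I+\|e(t)\|S+S^2/2$. Hence

$$\int_t^b\|r\|^2dt'\le2R\|r(t)\|+\tfrac12\|e(t)\|^2+(1+L)I.$$

Multiply by $t-a$ and integrate over $[a,b]$. Fubini's theorem and the Cauchy–Schwarz inequality give

$$\tfrac12J\le2R\sqrt{LJ}+\tfrac12(L+L^2+L^3)I.$$

As $2R\sqrt{LJ}\le J/4+4R^2L$, it follows that $J\le16R^2L+6L^3I$. Since $\phi$ is nonincreasing,

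$$\frac{L^3}3\phi(b)^2\le\int_a^b(t-a)^2\phi^2dt\le J+L^2I,$$

and so

$$\phi(b)^2\le\frac{48R^2}{L^2}+21I.\tag{12}$$

Now divide $[0,T]$ into $N=\lfloor T^{2/3}\rfloor\ge T^{2/3}/2$ equal intervals. Their length is $L\ge T^{1/3}$. By (10), one of them has $I\le R^2/(2N)\le R^2T^{-2/3}$. Applying (12) to it yields $\phi(T)^2\le69R^2T^{-2/3}$, which proves (ii).

(iii) We have $\|r\|^2=-\dot\mu^TDx+r^TDe$. Integrate the first term by parts, and use (10) and $\|\mu\|\|x\|\le R^2/2$. This gives

$$-\int_0^T\dot\mu^TDx\,dt=-\big[\mu^TDx\big]_0^T+\int_0^T\mu^TD\dot x\,dt\le\sigma R^2+\sigma R^2\sqrt{T/2}.$$

The second term satisfies

$$\int_0^Tr^TDe\,dt\le\tfrac12\int_0^T\|r\|^2dt+\tfrac14\sigma^2R^2.$$

Therefore

$$T\phi(T)^2\le\int_0^T(\|e\|^2+\|r\|^2)\,dt\le R^2\Big(\tfrac12+2\sigma+\tfrac12\sigma^2+\sigma\sqrt{2T}\Big),$$

and (iii) follows.

Finally, stability follows from Lemma 1. By (iii), the bounded trajectory has a cluster point in $\mathcal K^*$. Its distance to that point is nonincreasing, so it converges. □

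**Corollary 1.** *Let (1) be feasible, and let $z^*=(x^*+s^*,\mu^*)$ be an equilibrium of (2) nearest to $z(0)$. For $t\ge1$, we have $y(t)\in\Omega_1$ and*

$$\|x-y\|^2+\|Dy-d\|^2\le\frac{4R^2}t,\qquad \big|\,\|x\|_1-\|x^*\|_1\big|\le\frac{2R\,(R+\|(s^*,\mu^*)\|)}{\sqrt t}.$$

**Proof.** The first bound is Theorem 1(i). In the original coordinates, the subgradient inequalities and (6) give

$$\mu^{*T}r-s^{*T}e\le\|x\|_1-\|x^*\|_1\le s^T(x-x^*)+w^T(y-x^*).$$

The right side equals $\mu^Tr-e^T(u-x^*)-\|e\|^2$. Now use $\|(u-x^*,\mu)\|\le R+\|(s^*,\mu^*)\|$. □

Thus (2) reaches residual $\varepsilon$ by time $\max\{1,4R^2/\varepsilon^2\}$. The dimensions and the data enter this bound only through $R$.

### 2.4. The discrete-time model

Consider the Euler scheme with step $\tau>0$,

$$z_{k+1}=z_k-\tau F(z_k).\tag{13}$$

Although $F$ need not be cocoercive, a fixed step suffices for convex problems.

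**Theorem 2.** *Let $A$ and $B$ be subdifferentials and $\mathcal K^*\ne\emptyset$. Suppose that*

$$0<\tau\le\tfrac34,\qquad \tau(1+\sigma^2)<2.\tag{14}$$

*Then (13) converges to an equilibrium from every starting point. Moreover, there is a constant $C$, depending only on $\tau$ and $\sigma$, such that for all $z^*\in\mathcal K^*$,*

$$\sup_k\|z_k-z^*\|^2+\sum_{k=0}^\infty\|F(z_k)\|^2\le C\|z_0-z^*\|^2.\tag{15}$$

For $\sigma^2\ge5/3$, the restriction $\tau\le3/4$ follows from the second condition in (14).

**Proof.** Normalize at $z^*$ and define

$$V=\frac1\tau\|z\|^2+\Gamma+e^Tx+\frac\tau2\|r\|^2-\frac{1-\tau}2\|e\|^2.$$

We first compare $V$ with $\|z\|^2$. Let $\hat z=z-\frac\tau2F(z)$. By (8),

$$V=\frac1\tau\|\hat z\|^2+\kappa+\Gamma+e^Tx+\frac\tau4\|r\|^2+\frac{2+\tau}4\|e\|^2.$$

Since $\|x\|\le\|u\|\le\|\hat z\|+\frac\tau2\|e\|$,

$$V\ge\frac1\tau\|\hat z\|^2-\|\hat z\|\|e\|+\frac{2-\tau}4\|e\|^2+\frac\tau4\|r\|^2.$$

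For $\tau<1$, this is a positive definite form in $(\|\hat z\|,\|e\|,\|r\|)$. Together with (9) and the Lipschitz continuity of the resolvents, this gives

$$c_1\|z\|^2\le V\le c_2\|z\|^2.\tag{16}$$

Here and below, the positive constants $c_i$ depend only on $\tau$ and $\sigma$.

Next we show that $V$ decreases. Let a superscript $+$ mark the next iterate, and let $\Delta$ be the forward difference. Put

$$\xi=\Delta x,\qquad \eta=\Delta e,\qquad \bar e=\tfrac12(e+e^+),\qquad \alpha=\max\{1,\tau\sigma^2\}.$$

By (14), $1\le\alpha<2-\tau$. From (8),

$$\frac1\tau\Delta\|z\|^2=-2\kappa-(2-\tau)\|e\|^2+\tau\|r\|^2.\tag{17}$$

Take the difference of (6) and multiply it by $y^+$ to obtain

$$-\tau r^Tr^+=(\Delta s+\Delta w+\eta)^Ty^+.$$

Convexity of $f^*$ and $g^*$ gives $\Delta\Gamma\le\Delta s^Tx^++\Delta w^Ty^+$. We also have $\Delta s=\tau e-\xi$ and $\eta^Tx^+=\Delta(e^Tx)-e^T\xi$. Combining these relations,

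$$\Delta(\Gamma+e^Tx)\le-\tau r^Tr^+-\tau e^Te^++2\bar e^T\xi-\eta^Te^+.\tag{18}$$

Since $\Delta r=D(\xi+\eta)$,

$$-\tau r^Tr^+\le-\tau\|r\|^2-\frac\tau2\Delta\|r\|^2+\frac\alpha2\|\xi+\eta\|^2.\tag{19}$$

Add (17) and (18), apply (19), and substitute $e=\bar e-\eta/2$ and $e^+=\bar e+\eta/2$. The terms in $\|r\|^2$ and in $\bar e^T\eta$ cancel in $\Delta V$, leaving

$$\Delta V\le-2\kappa-2\|\bar e\|^2-\frac{2-\tau-\alpha}2\|\eta\|^2+\frac\alpha2\|\xi\|^2+\alpha\,\xi^T\eta+2\bar e^T\xi.$$

Firm nonexpansiveness of $J_A$ gives $\|\xi\|^2\le\tau\xi^Te$, that is, $\xi^T\eta\le2\bar e^T\xi-\frac2\tau\|\xi\|^2$. Hence

$$\Delta V\le-2\kappa-\frac{2-\tau-\alpha}2\|\eta\|^2-2\Big[\|\bar e\|^2-(1+\alpha)\bar e^T\xi+\alpha\Big(\frac1\tau-\frac14\Big)\|\xi\|^2\Big].$$

The bracket is positive definite exactly when $\tau(\alpha+3+1/\alpha)<4$. This holds because

$$\tau(\alpha+3+1/\alpha)\le\tau(6-\tau)\le63/16.$$

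Thus $\Delta V\le-c_3(\kappa+\|e\|^2)$.

By (16), both $\sup_k\|z_k\|^2$ and $\sum_k(\kappa_k+\|e_k\|^2)$ are at most $c_4\|z_0\|^2$. Summing (17) gives a bound of the same form for $\sum_k\|r_k\|^2$, which proves (15).

In particular, the iterates have a cluster point in $\mathcal K^*$. Apply (15) with this point as $z^*$, starting from iterates arbitrarily close to it. The whole sequence therefore converges. □

## 3. Illustrative examples

The examples in this section are solved exactly and prove the following result.

**Theorem 3.** *The exponents in Theorem 1 and the condition $\tau(1+\sigma^2)<2$ in Theorem 2 are sharp. In (i)–(iii) below, the instance may depend on $t$, and it has a trajectory with $R=1$ satisfying the stated bound.*

(i) *For $t\ge1$, there is an instance of (1) with $\sigma\le1$ and $\phi(t)\ge\frac13t^{-1/2}$.*

(ii) *For $t\ge16$, there is an instance with $\sigma\le1$, $A$ affine monotone and $B$ the normal cone of a box, such that $\phi(t)\ge\frac15t^{-1/3}$.*

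(iii) *For $\sigma>0$ and $t\ge\max\{\sigma^2,4/\sigma^2\}$, there is an instance with $\|D\|=\sigma$, $A=\partial\|\cdot\|_1$ and $B$ affine monotone, such that $\phi(t)\ge\frac13(\sigma^2/t)^{1/4}$.*

(iv) *For every $D$ and $\tau$ with $\tau(1+\sigma^2)\ge2$, there is a feasible instance of (1) with this matrix on which the state of (13) has a cycle of period two.*

(v) *For every $\tau>0$, (13) has an unbounded orbit on an instance with $A=0$ and $B$ linear monotone. The same holds with $B=0$ and $A$ linear monotone. Both instances can be chosen with $\sigma\le1$.*

In Examples 1–3, we take $D=\sigma I$ and first work with $d=0$ and linear operators, at least one of which is zero. The unique equilibrium is the origin.

A zero operator can afterwards be replaced by $\partial\|\cdot\|_1$ or by the normal cone of $[0,6]^n$. To do so, put $x^*=(3,\dots,3)$ and $d=Dx^*$, and center the remaining linear operator at $x^*$. The equilibrium is still unique. After normalization, the new resolvent is the identity on the ball of radius $3$. Trajectories with $R=1$ satisfy $\|u\|\le1$ and $\|v\|\le1+\sigma$. They are therefore unchanged when $A$ is replaced, and also when $B$ is replaced and $\sigma\le1$.

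**Example 1.** Let $m=n=1$, $A=B=0$ and $z(0)=(1,0)$. The network is

$$\dot u=\sigma\mu,\qquad \dot\mu=-\sigma u-\sigma^2\mu.$$

The velocity solves the same linear system, so $\frac d{dt}\phi^2=-2\sigma^2\dot\mu^2\ge-2\sigma^2\phi^2$. Since $\phi(0)=\sigma$, we get $\phi(t)\ge\sigma\exp(-\sigma^2t)$. Choosing $\sigma=t^{-1/2}$ and replacing both operators proves (i).

In the next two examples, $m=n=2$ and $R^2$ is identified with $\mathbb C$. Multiplication by a complex number is monotone when its real part is nonnegative. We prescribe an eigenvalue $\lambda$ of $-F$ with

$$|\lambda|=\varepsilon,\qquad \operatorname{Re}\lambda=-\gamma.$$

The trajectory from a unit eigenvector then has $R=1$ and $\phi(t)=\varepsilon\exp(-\gamma t)$.

**Example 2.** Let $B=0$, $0<\varepsilon\le1/4$, $\sigma^2=\varepsilon$ and $\gamma=4\varepsilon^3$. Put

$$u=1,\qquad \mu=\frac{\sigma(1+2\lambda)}{\sigma^2-\lambda},\qquad p=1+\lambda-\sigma\mu=-\frac{\lambda(1+\lambda+\sigma^2)}{\sigma^2-\lambda}\neq0.$$

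Take multiplication by $p$ as the inner activation. Then

$$x=p,\qquad y=2p-1+\sigma\mu=p+\lambda=-\lambda\mu/\sigma,$$

so $-F(z)=\lambda z$.

It remains to check that $p$ is the resolvent of a monotone operator. The identity in (7) is purely algebraic, and here it reads

$$\gamma(1+|\mu|^2)=\varepsilon^2+\operatorname{Re}\big(\bar p(1-p)\big).$$

We have $|1+2\lambda|^2=1-4\gamma+4\varepsilon^2\ge1$ and $|\sigma^2-\lambda|\le2\varepsilon$. Hence $|\mu|^2\ge1/(4\varepsilon)$ and $\gamma|\mu|^2\ge\varepsilon^2$. It follows that $A=(1-p)/p$ has nonnegative real part, and $J_A=p$.

For $t\ge16$, choose $\varepsilon=(4t)^{-1/3}$. Then $\gamma=1/t$ and

$$\phi(t)=\exp(-1)(4t)^{-1/3}\ge\tfrac15t^{-1/3}.$$

Replacing $B$ proves (ii).

**Example 3.** Let $A=0$, $\sigma>0$, $0<\varepsilon^2\le\min\{1,\sigma^2/2\}$ and $\gamma=\varepsilon^4/\sigma^2$. Take

$$B=-\frac{\sigma^2}\lambda-\frac\lambda{1+\lambda}.$$

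Since $2\gamma\le\varepsilon^2$, we have $|1+\lambda|\ge1$. Therefore

$$\operatorname{Re}B=\frac{\sigma^2\gamma}{\varepsilon^2}-\frac{\varepsilon^2-\gamma}{|1+\lambda|^2}\ge0.$$

For $u=1$ and $\mu=-\sigma(1+\lambda)/\lambda$, one finds $v=(1+B)(1+\lambda)$. Thus $y=1+\lambda$ and $-F(z)=\lambda z$.

For $t\ge\max\{\sigma^2,4/\sigma^2\}$, the choice $\varepsilon=(\sigma^2/t)^{1/4}$ is admissible and gives $\gamma=1/t$. Replacing $A$ proves (iii).

In the linear versions of Examples 2 and 3, with $\sigma=1$ in the latter, a step of (13) multiplies the eigenvector by $1+\tau\lambda$. We have

$$|1+\tau\lambda|^2=1-2\tau\gamma+\tau^2\varepsilon^2.$$

Since $\gamma=O(\varepsilon^3)$, this exceeds one for small $\varepsilon$. This proves (v).

**Example 4.** Let $\tau(1+\sigma^2)\ge2$. Choose $b\ne0$ with $D^TDb=\sigma^2b$ and $\tau\|b\|_\infty\le2$. In (1), take $d=0$ and $h_i=-l_i=|b_i|$, except that $h_i=-l_i=1$ when $b_i=0$. At $z=\frac\tau2(-b,Db)$,

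$$x=0,\qquad v=\frac\tau2(1+\sigma^2)b,\qquad y=b.$$

Hence $\tau F(z)=2z$, and (13) maps $z$ to $-z$. Since $F$ is odd, this is a cycle of period two. This proves (iv) and completes the proof of Theorem 3. □

## 4. Conclusion

On $l_1$-norm problems, the network of [1] has worst-case residual of exact order $R/\sqrt t$, with constants independent of the dimensions and the constraint matrix. This rate depends on both activations coming from convex functions.

For $\|D\|\le1$, one merely monotone operator raises the worst-case settling time from order $(R/\varepsilon)^2$ to order $(R/\varepsilon)^3$ if it is placed inside. The order becomes $(R/\varepsilon)^4$ if it is placed outside. Since (3) is symmetric in the two operators, the worst-case bounds favor placing the monotone one inside.

For convex problems with $\|D\|^2\ge5/3$, the exact Euler threshold is $2/(1+\|D\|^2)$. For smaller $\|D\|$, every step up to $3/4$ is admissible, and we have not determined the exact threshold. The numerical constants in Theorem 1 have not been optimized.

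## References

[1] C. Li, X. Gao, Y. Li, R. Liu, A new neural network for $l_1$-norm programming, Neurocomputing 202 (2016) 98–103.

[2] P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[3] R.I. Boţ, E.R. Csetnek, A dynamical system associated with the fixed points set of a nonexpansive operator, J. Dynam. Differential Equations 29 (2017) 155–168.

[4] D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, pp. 115–163.

[5] F.J. Aragón-Artacho, R.I. Boţ, D. Torregrosa-Belén, A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting, Numer. Algorithms 93 (2023) 103–130.

[6] H. Saoud, Explicit criteria for finite-time identification in sparse primal–dual dynamics, arXiv:2610.24163, 2026.

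[7] J.J. Suh, J. Park, E.K. Ryu, Continuous-time analysis of anchor acceleration, in: Advances in Neural Information Processing Systems 36, 2023.

[8] G. Gu, J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, SIAM J. Optim. 30 (2020) 1905–1921.

[9] M. Nilsson, A. Åkerman, P. Giselsson, Extending Douglas–Rachford splitting for convex optimization, preprint, 2025.

[10] P. Patrinos, L. Stella, A. Bemporad, Douglas–Rachford splitting: complexity estimates and accelerated variants, in: Proc. 53rd IEEE Conference on Decision and Control, 2014.

[11] M. Upadhyaya, S. Banert, A.B. Taylor, P. Giselsson, Automated tight Lyapunov analysis for first-order methods, Math. Program. 209 (2025) 133–170.

[12] Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373, 2026.

[13] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, second ed., Springer, 2017.
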